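# A Direct Proof of the Modeling-Power Theorem for Controlled Activity Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Controlled activity networks are the nondeterministic layer of Movaghar's Controlled Stochastic Activity Networks. His modeling-power theorem concerns decidable, effectively finitely branching controlled automata with finitely many activities and control actions and a finite nonempty set of initial states. It states that the reachable part of such an automaton is realized, up to effective isomorphism, by a computable, well-behaved network. The known proof simulates Turing machines in subnetworks, which must then be synchronized and reset.

We give a short proof from the definitions alone. The network is specified by a gate table with three rows and has two instantaneous activities: one advances a counter along the list of successors, and the other takes the successor at the current position. Under the same hypotheses, and with state codes forming a decidable set as in the original proof, the network realizes the whole automaton and has no instantaneous divergence from any marking.

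**Keywords:** controlled activity networks, controlled automata, modeling power, instantaneous activities

## 1. Introduction

Concurrent systems that operate under a controller can be described structurally, by a network of places and activities, or behaviorally, by an automaton. Movaghar [1] develops both descriptions for Controlled Stochastic Activity Networks, an extension of Stochastic Activity Networks (SANs) [2, 3]. The principal theorem connecting them [1, Theorem 3.15] shows that every controlled automaton satisfying natural effectiveness and finiteness conditions has a network with the same reachable behavior. This paper simplifies its proof.

### 1.1. Motivation

The proof in [1] rests on the Turing completeness of Petri nets with inhibitor arcs. It builds a computing subnetwork for each pair of an activity and a control action, and another for initialization. It then adds a protocol that keeps the subnetworks from interfering, a cleanup activity, a termination argument, and an induction over reachable markings.

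A computable network, however, may have arbitrary total computable functions in its gates, and an algorithm for successor sets is among the hypotheses. There is therefore nothing to simulate. What a gate cannot do is choose. The task is to make a choice among unboundedly many successors with finitely many activities, in such a way that every run of the choice terminates.

### 1.2. Overview of the Construction

One place holds the current state $q$. When a timed activity $a$ completes under a control action $c$, it puts a token in a place reserved for the pair $(a,c)$. We read $k$ tokens in that place as a pointer to the $k$-th successor of $q$. The activity $\mathsf{next}$ advances the pointer unless it is at the end of the list. The activity $\mathsf{take}$ moves to the indicated successor and erases the pointer. The same two activities choose the initial state.

### 1.3. Contributions

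The following results concern decidable, effectively finitely branching controlled automata with finite activity and control sets and a finite nonempty initial set.

1. We prove [1, Theorem 3.15] without machine simulation and without any auxiliary result.
2. The same proof, with the same convention on state codes, gives an isomorphism of the entire automata and excludes divergence from all markings.
3. The network has two instantaneous activities. This is the minimum whenever there are two initial states, or a reachable state has two successors under one label.

### 1.4. Organization of the Paper

Section 2 credits earlier work. Sections 3.1–3.4 recall the definitions, and Section 3.5 contains the theorem and its complete proof. Section 3.6 treats a variant with restricted gates, on which the theorem does not depend. Section 4 concludes.

## 2. Related Work

### 2.1. Petri Nets and SANs

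The model and the theorem are due to Movaghar [1], whose proof is the only earlier one we know. We retain three of its ingredients: a place holding the state code, a place marked by each pair $(a,c)$, and the use of the control-availability function to exclude controls without successors. That proof draws its computing power from register machines [4, 5] and their translation into nets with inhibitor arcs [6]. To our recollection, an analogous result for networks without control is obtained by the same route in [3].

### 2.2. Process Algebra and Computable Transition Systems

Replacing a wide choice by a chain of silent binary choices is a known device, going back to Baeten, Bergstra and Klop [7]. Phillips [8] used it to show that every effective transition system is weakly bisimilar to a computable one of branching degree at most two; see also Baeten, Luttik and van Tilburg [9, Section 3.1]. Phillips' construction introduces divergence. Our pair $\mathsf{next}$, $\mathsf{take}$ is a terminating form of this device, possible because the length of each successor list is computable. Leaving deterministic computation to the data part of a formalism also has precedent, for example in Ponse's expressiveness results for $\mu$CRL [10].

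Our contribution is to show that these ideas, fitted to the wiring rules of controlled activity networks, replace all the subnetworks of [1] and their coordination.

## 3. Nondeterministic Models

The definitions below are those of [1, Section 3], with the wiring relations described in words. We write $\mathbb N=\{0,1,2,\dots\}$.

### 3.1. Model Structure

**Definition 3.1 (Controlled activity network).** A *controlled activity network*
$$K=(P,IA,TA,CA,\Gamma,IG,OG,IR,IOR,TOR)$$
has finite sets of places $P$, instantaneous activities $IA$, timed activities $TA$, control actions $CA$, input gates $IG$, and output gates $OG$. Its *markings* are the elements of $\mathbb N^P$.

- The function $\Gamma:\mathbb N^P\times TA\to 2^{CA}$ gives the available control actions.
- A gate with $m$ ports carries a function $\mathbb N^m\to\mathbb N^m$. An input gate also carries an enabling predicate on $\mathbb N^m$.
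- The relation $IR$ attaches input gates to activities. The relations $IOR$ and $TOR$ attach output gates to instantaneous activities and to pairs $(a,c)\in TA\times CA$, respectively. All three also connect the ports of these gates to places.

The wiring obeys the following rules.

- **(W1)** Every port is connected to a place, and no port is connected by both $IOR$ and $TOR$.
- **(W2)** A place occurs at most once among the ports of an activity's input gates, and at most once among the ports of its output gates. For a timed activity, the latter count includes all control actions together.
- **(W3)** A pair $(a,c)$ has an output gate only if $c\in\Gamma(\mu,a)$ for some marking $\mu$.

A *standard input gate* requires and removes one token from one place. A *standard output gate* adds one token to one place. An *inhibitor gate* is an input gate that requires one place to be empty and changes nothing.

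### 3.2. Model Behavior

An activity is *enabled* at a marking when the predicates of all its input gates hold. A marking is *stable* when it enables no instantaneous activity. Networks must also satisfy a consistency rule.

- **(W4)** If a stable marking $\mu$ enables $a\in TA$, then $\Gamma(\mu,a)\ne\varnothing$.

At an unstable marking, any enabled instantaneous activity may complete. At a stable marking $\mu$, any enabled timed activity $a$ may complete under any $c\in\Gamma(\mu,a)$. A completion applies the functions of the activity's input gates and then those of its output gates, if it has any. A timed activity uses only the output gates of the chosen pair $(a,c)$.

Let $\operatorname{Stab}(\nu)$ be the set of stable markings reached from $\nu$ by zero or more instantaneous completions. We say that $\nu$ *diverges* if an infinite sequence of instantaneous completions starts at $\nu$.

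### 3.3. Semantic Models

**Definition 3.2 (Controlled automaton).** A *controlled automaton* $A=(Q,\Sigma,C,\delta,Q_0)$ has states $Q$, activities $\Sigma$, a nonempty set $C$ of control actions, transitions $\delta\subseteq Q\times\Sigma\times C\times Q$, and initial states $Q_0\subseteq Q$. Put
$$\operatorname{Succ}(q,a,c)=\{r:(q,a,c,r)\in\delta\},\qquad C(q,a)=\{c:\operatorname{Succ}(q,a,c)\neq\varnothing\}.$$

The *reachable restriction* of $A$ keeps only the states reachable from $Q_0$. An *isomorphism* between automata over the same $\Sigma$ and $C$ is a bijection of states that preserves and reflects initial states and labeled transitions. It is *effective* if it is computable in both directions.

### 3.4. Operational Semantics

**Definition 3.3 (Realization).** A network $K$ with initial marking $\mu_0$ *realizes* the following automaton $A_K$, whose activities are $TA$ and whose control actions are $CA$.

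- The states are the stable markings, and the initial states are $\operatorname{Stab}(\mu_0)$.
- The tuple $(\mu,a,c,\mu')$ is a transition exactly when $a$ can complete at $\mu$ under $c$, producing a marking $\nu$ with $\mu'\in\operatorname{Stab}(\nu)$.
- If some marking diverges, there is a further state $\Delta$. It is initial if $\mu_0$ diverges, and it is an $(a,c)$-successor of $\mu$ if the marking $\nu$ above diverges.

### 3.5. Modeling Power

**Definition 3.4 (Computability and termination).** A network is *computable* if its gate predicates, its gate functions, and $\Gamma$ are total and computable. It is *instantaneous-divergence-free* if no marking diverges. The pair $(K,\mu_0)$ is *well behaved* if neither $\mu_0$ nor any marking produced by a timed completion at a reachable stable marking diverges.

As in the proof of [1, Theorem 3.15], states are given by an effective encoding with decidable range. We identify them with their codes, so that $Q$ is a decidable subset of $\mathbb N$. Remark 3.8 shows that the original statement does not depend on this convention.

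**Definition 3.5 (Effective automata).** An automaton so encoded is *decidable* if $Q_0$ and $\delta$ are decidable. It is *effectively finitely branching* if some algorithm, given $(q,a,c)$, returns $\operatorname{Succ}(q,a,c)$ as a finite list.

The last sentence of the next theorem is the conclusion of [1, Theorem 3.15].

**Theorem 3.6 (Modeling power).** *Let $A=(Q,\Sigma,C,\delta,Q_0)$ be a decidable, effectively finitely branching controlled automaton, encoded as above, with $\Sigma$, $C$ and $Q_0$ finite and $Q_0\neq\varnothing$. There are a computable, instantaneous-divergence-free network $K$ with two instantaneous activities and a marking $\mu_0$ such that $A_K$ is effectively isomorphic to $A$. In particular, $(K,\mu_0)$ is well behaved, and the reachable restrictions of $A_K$ and $A$ are effectively isomorphic.*

**Proof.** *Construction.* Let $J=(\Sigma\times C)\cup\{*\}$, and for $q\in Q$ put
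$$S_{(a,c)}(q)=\operatorname{Succ}(q,a,c),\qquad S_*(q)=Q_0 .$$
Take one place for the state and one place $P_j$ for each $j\in J$. We name two kinds of markings.

- For $q\in Q$, the *state marking* $\widehat q$ has $q$ tokens in the state place and none elsewhere.
- For $q\in Q$, $j\in J$ and $1\le k\le|S_j(q)|$, the marking $[q,j,k]$ is $\widehat q$ with $k$ tokens added to $P_j$.

Let $q_0=\min Q_0$ and $\mu_0=[q_0,*,1]$. Set $TA=\Sigma$, $CA=C$ and $IA=\{\mathsf{next},\mathsf{take}\}$. Each activity has a single input gate of its own, connected once to every place and given by the following table. Where its predicate fails, a gate function is the identity.

| Activity | Enabled exactly at | Value of the gate function |
|---|---|---|
| $a\in\Sigma$ | $\widehat q$ with $C(q,a)\ne\varnothing$ | $\widehat q$ |
| $\mathsf{next}$ | $[q,j,k]$ with $k<\lvert S_j(q)\rvert$ | $[q,j,k+1]$ |
| $\mathsf{take}$ | all markings except state markings | $\widehat r$ at $[q,j,k]$, where $r$ is the $k$-th smallest element of $S_j(q)$; otherwise $\widehat{q_0}$ |

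Each pair $(a,c)$ has one standard output gate, leading to $P_{(a,c)}$. There are no other output gates. Finally, let $\Gamma(\widehat q,a)=C(q,a)$, and let $\Gamma(\mu,a)=C$ at all other markings.

*The network is valid and computable.* Rules (W1) and (W2) hold by construction, since different pairs $(a,c)$ have different output places. Rule (W3) holds because $\Gamma(\mu_0,a)=C$, and (W4) holds by the first row of the table. Since $Q$ is decidable and the lists $S_j(q)$ are computable, we can decide whether a marking has the form $\widehat q$ or $[q,j,k]$ and read off its parameters, which are unique. Hence all gates and $\Gamma$ are total and computable.

*States.* No instantaneous activity is enabled at a state marking, and $\mathsf{take}$ is enabled at every other marking. So the stable markings are exactly the state markings. No marking diverges, because $\mathsf{take}$ always produces a stable marking, while $\mathsf{next}$ fixes $q$ and $j$ and increases $k$, which is bounded by $|S_j(q)|$. Thus $A_K$ has no state $\Delta$, and $q\mapsto\widehat q$ is a bijection from $Q$ onto the states of $A_K$, computable in both directions.

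*Initial states and transitions.* If $S_j(q)\neq\varnothing$, the maximal instantaneous sequences from $[q,j,1]$ are exactly $\mathsf{next}^{\,k-1}\,\mathsf{take}$ for $1\le k\le|S_j(q)|$. Therefore
$$\operatorname{Stab}([q,j,1])=\{\widehat r: r\in S_j(q)\}.\tag{3.1}$$
For $j=*$, this says that the initial states of $A_K$ are the markings $\widehat r$ with $r\in Q_0$. Next, $a$ can complete at $\widehat q$ under $c$ exactly when $\operatorname{Succ}(q,a,c)\ne\varnothing$, and it then produces $[q,(a,c),1]$. By (3.1), the tuple $(\widehat q,a,c,\widehat r)$ is a transition of $A_K$ if and only if $(q,a,c,r)\in\delta$.

Hence $q\mapsto\widehat q$ is an effective isomorphism. Like any isomorphism, it restricts to the reachable parts. Since no marking diverges, $(K,\mu_0)$ is well behaved. ∎

**Example (Three successors).** For $j=(a,c)$ and $\operatorname{Succ}(q,a,c)=\{r_1<r_2<r_3\}$, the network behaves as follows:
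$$
\begin{array}{ccccccc}
\widehat q&\xrightarrow{\ a,c\ }&[q,j,1]&\xrightarrow{\ \mathsf{next}\ }&[q,j,2]&\xrightarrow{\ \mathsf{next}\ }&[q,j,3]\\
&&\big\downarrow{\scriptstyle\mathsf{take}}&&\big\downarrow{\scriptstyle\mathsf{take}}&&\big\downarrow{\scriptstyle\mathsf{take}}\\
&&\widehat{r_1}&&\widehat{r_2}&&\widehat{r_3}
\end{array}
$$

**Remark 3.7 (Role of the gates).** The gates above only test membership in $Q$, call the given successor algorithm, and perform elementary operations on markings and finite lists. Such gates are admitted by [1, Definitions 3.1 and 3.11]. The original construction uses the same freedom, since its enabling predicates $G_a$ and its function $\Gamma$ call the same algorithm.

**Remark 3.8 (State codes).** Suppose that the state codes are not assumed to form a decidable set, and that the successor algorithm is guaranteed to halt only on valid codes. Breadth-first search from $Q_0$ still lists the reachable states without repetition. Numbering them in order of discovery identifies them, computably in both directions, with $\mathbb N$ or a finite initial segment of it. Theorem 3.6 applies to this copy of the reachable restriction, so its last sentence remains true for $A$.

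The number of instantaneous activities cannot be lowered in general.

**Proposition 3.9 (Necessity of two instantaneous activities).** *Suppose that $A$ has at least two initial states, or that $|\operatorname{Succ}(q,a,c)|\ge2$ for some reachable $q$ and some $a,c$. If the reachable restrictions of $A$ and $A_K$ are isomorphic, then $K$ has at least two instantaneous activities.*

**Proof.** With at most one instantaneous activity, each marking starts exactly one maximal instantaneous sequence. That sequence either ends at one stable marking or is infinite. Thus $A_K$ has one initial state and at most one successor for each state and label. ∎

### 3.6. Standard and Inhibitor Gates

The discussion following [1, Theorem 3.15] mentions realizations by standard and inhibitor gates. This restriction is not part of that theorem, and the gates $G_a$ and $H$ in its proof are of neither kind. For completeness, we derive the restricted form by compiling our choice loop. Only here are counter machines used, and their translation into nets is the classical one [6].

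A *counter program* is a finite list of labeled instructions of three forms:

- increment $R$ and go to $\ell'$;
- if $R=0$ go to $\ell'$, and otherwise decrement $R$ and go to $\ell''$;
- halt.

We use the following fact [4, 5]. For every total computable $f:\mathbb N^m\to\mathbb N^m$, there is a counter program that, started with counter values $(v,0,\dots,0)$, halts with $(f(v),0,\dots,0)$.

**Proposition 3.10 (Restricted gates).** *Under the hypotheses of Theorem 3.6, there is a computable, well-behaved initialized network $(K',\mu_0')$ with only standard and inhibitor gates such that the reachable restrictions of $A_{K'}$ and $A$ are effectively isomorphic. Its function $\Gamma$ is computable but otherwise unrestricted.*

**Proof.** Allow also the instruction "go to $\ell'$ or $\ell''$". For each $j\in J$, consider the following program on shared counters $X$, $Y$ and $F_a$ $(a\in\Sigma)$.

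1. Set $Y:=1$.
2. While $Y<|S_j(X)|$, either increment $Y$ or leave the loop.
3. Replace $X$ by the $Y$-th smallest element of $S_j(X)$, and set $Y:=0$.
4. For each $a$, set $F_a:=1$ if $C(X,a)\ne\varnothing$ and $F_a:=0$ otherwise. Halt.

Extend the tests and assignments by the value zero where they are undefined. They are then total and computable, so counter instructions implement them and return all scratch counters to zero. Give the programs disjoint labels.

Let $K'$ have a place for each counter and each label. Each branch of an instruction labeled $\ell$ becomes an instantaneous activity that removes a token from $\ell$ and, unless it halts, puts a token on the next label. An increment, a decrement, or a zero branch has in addition a standard output gate, a standard input gate, or an inhibitor gate on its counter, respectively. When the label places hold one token in total, the instantaneous completions are exactly the program steps. When they hold none, the marking is stable.

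The timed activity $a$ has a standard input gate on $F_a$, and under $c$ it puts a token on the first label of program $(a,c)$. Let $\Gamma(\mu,a)=C(\mu(X),a)$ if no label is marked, $\mu(X)\in Q$, and this set is nonempty. Otherwise let $\Gamma(\mu,a)=C$. Rules (W1)–(W4) hold, and $K'$ is computable. The marking $\mu_0'$ has $q_0$ tokens in $X$, one on the first label of program $*$, and no others.

Let $\widetilde q$ be the marking with $X=q$, the counters $F_a$ set as in step 4, and all other places empty. At $\widetilde q$, the activity $a$ can complete under $c$ exactly when $c\in C(q,a)$, and it then starts program $(a,c)$. Whenever program $j$ starts with $X=q$, empty scratch counters, and $S_j(q)\neq\varnothing$, all its runs halt, and their outcomes are exactly the markings $\widetilde r$ with $r\in S_j(q)$. By induction on executions, $(K',\mu_0')$ is well behaved and $q\mapsto\widetilde q$ is an isomorphism of the reachable restrictions. This map is computable, and its inverse reads $X$. ∎

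## 4. Conclusion

For decidable, effectively finitely branching controlled automata with finite activity and control sets and a finite nonempty initial set, realization by a computable network comes down to choosing an entry of a finite list. Two instantaneous activities make this choice, and identity (3.1) verifies initialization and transitions together. Simulation of counter machines enters only when one further requires all gates to be standard or inhibitor gates. These results concern the nondeterministic layer of [1]. Realizing prescribed transition probabilities or timing laws is a separate question.
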